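# Minimizing the Few-Shot Sketching Loss Can Erase the Top Singular Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Wagner and Woodruff train sparse sketches for rank-$k$ approximation by minimizing a surrogate loss, and prove that small loss implies small error on the training matrix. We show that optimal loss does not. Let the sketch have $m\ge k$ rows and $s$ randomly placed trainable entries per column. Whenever $k\ge s+2$, there is a nearly rank-one matrix on which, with probability $0.99$, every sufficiently accurate minimizer of the loss has almost the error of the zero matrix. For fixed $k$, the matrix size and the inverse accuracy are polynomial in $m$.

The threshold is nearly sharp: for $k\le s$ and sufficiently incoherent matrices, minimizers are nearly optimal. For $s=1$, we also show that gradient flow can reach the same failure unless $m$ is exponential in $k$. If the positions are learned too, then for $k\ge3$ and small $\epsilon$, minimizers need $(\Theta(k/\epsilon))^{k/2-O(1)}$ rows to guarantee relative error $\epsilon$.

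## 1 Introduction

The SCW algorithm [3, 9] approximates a matrix $A\in\mathbb R^{n\times d}$ using a sparse sketching matrix $S\in\mathbb R^{m\times n}$. It returns the best rank-$k$ approximation of $A$ within the row-space of $SA$. Classically $S$ is random. Indyk, Vakilian and Yuan [4] proposed keeping its random sparsity pattern and learning its values from data.

To speed up training, Indyk, Wagner and Woodruff [5] introduced the algorithm FewShotSGD, which applies gradient steps to

$$L(S)=\|U_k^\top S^\top SU-I_0\|_F^2 .$$

Here $A=U\Sigma V^\top$ is the compact SVD of a training matrix, $U_k$ consists of the first $k$ columns of $U$, and $I_0=[I_k\;0]$.

They prove two *consistency* results, that is, guarantees on the training matrix itself. The first concerns a closed-form sketch and is unconditional: $m=\mathrm{poly}(k,1/\epsilon,\log n)$ rows give additive error $\epsilon\|A\|_F^2$. The second states that *if* $L(S)\le\epsilon\le1/9$, then SCW has relative error $O(\epsilon)$.

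We ask whether the second result can be made unconditional as well. With enough rows, does minimizing $L$ produce a good sketch? The answer is no, already for $k=3$ with one entry per column, however large $m$ is. The obstacle is the loss itself, since untrained random signs on the same pattern do well on our examples.

**Related work.** Li et al. [6] learn the sparsity pattern and exhibit inputs on which a random pattern is suboptimal. They also note that, empirically, the surrogate ends with larger error than the method of [4] when more training is allowed. Sakaue and Oki [8] combine the method of [5] with learned positions. The generalization bounds in [2, 8] compare training error with test error, while our lower bounds concern the training error. Tsikouras et al. [10] construct bad local minima for learning Johnson–Lindenstrauss embeddings, whereas here the global optimum is bad. To our knowledge, the conditional theorem of [5] is the best previous guarantee for $L$, and no lower bound specific to its minimizers was known.

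## 2 Results

Write $\mathrm{err}(S)=\|A-\mathrm{SCW}(S,A)\|_F^2$, and let $A_k$ be the best rank-$k$ approximation of $A$. A *random $s$-pattern* gives each column of $S$ an independent, uniformly random support of size $s$. Let $L^*$ be the infimum of $L$ over the allowed sketches. An allowed $S$ is a *$\gamma$-minimizer* if $L(S)\le L^*+\gamma$.

**Theorem 2.1.** *Let $s\ge1$, $k\ge s+2$, $m\ge k$ and $\delta\in(0,1)$. There is a matrix $A$ with $n\le m^{c_k}$ rows and $\|A-A_1\|_F^2\le\delta\|A\|_F^2$ such that, with probability at least $0.99$ over a random $s$-pattern, every $\delta^2m^{-c_k}$-minimizer satisfies*
$$\mathrm{err}(S)\ge(1-\delta)\|A\|_F^2 .$$
*The constant $c_k$ depends only on $k$.*

Thus even $n^{1/c_k}$ rows give no nontrivial guarantee. In the other direction, we have the following.

**Theorem 2.2.**

*(a) If $L(S)<1$, then $\mathrm{err}(S)\le\|A-A_k\|_F^2+\frac{L(S)}{1-L(S)}\,\sigma_{k+1}^2$.*

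*(b) Let $k\le s\le m$ and $\epsilon\in(0,1]$. Suppose every row of $U_k$ has squared norm at most $\epsilon/(40km^k)^2$. With probability at least $0.99$ over a random $s$-pattern, every $\epsilon/4$-minimizer satisfies $\mathrm{err}(S)\le(1+\epsilon)\|A-A_k\|_F^2$.*

For constant $\epsilon$, the matrix in Theorem 2.1 can be taken to satisfy this incoherence condition. So on incoherent matrices, minimizers succeed when $s\ge k$ and can fail completely when $s\le k-2$.

The next theorem gives a small instance on which training itself provably reaches a bad sketch.

**Theorem 2.3.** *Let $s=1$, $m\ge k\ge1+4\ln(200m)$ and $\delta\in(0,1)$. There is a square matrix $A$ of order at most $4km$, with $\|A-A_1\|_F^2\le\delta\|A\|_F^2$, for which the following holds with probability at least $0.99$ over the pattern. From every initialization whose trainable entries are all nonzero, the gradient flow $S(t)$ of $L$ satisfies $\mathrm{err}(S(t))\ge(1-\delta)\|A\|_F^2$ for all large $t$.*

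Learning the positions restores consistency, but at an exponential price.

**Theorem 2.4.** *Allow all sketches with at most one nonzero per column. There are absolute constants $c,C>0$ such that the following hold for $k\ge3$ and $\epsilon\in(0,1/2]$.*

*(a) If $m\ge(Ck/\epsilon)^{(k-1)/2}$, then for every $A$, every $\epsilon/4$-minimizer satisfies $\mathrm{err}(S)\le(1+\epsilon)\|A-A_k\|_F^2$.*

*(b) If $k\le m\le(ck/\epsilon)^{(k-2)/2}$, then for every $\lambda<1/(1-\epsilon)$ there is a matrix $A$ such that $L^*=\epsilon$ is attained, and every exact minimizer satisfies $\mathrm{err}(S)>\lambda\|A-A_k\|_F^2$.*

Part (b) allows $\lambda=1+\epsilon$. It also shows that Theorem 2.2(a) is sharp in this range, even for global minimizers.

**A remedy.** The failure comes from discarding the singular values. Consider instead $L'(S)=\|(U_k^\top S^\top SU-I_0)\Sigma\|_F^2$. (A related weighted loss for dense sketches appears in [7].) Comparing SCW with the matrix $U_kU_k^\top S^\top SA$ gives $\mathrm{err}(S)\le\|A-A_k\|_F^2+L'(S)$.

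Now fill a random $s$-pattern with random values $\pm1/\sqrt s$. Then $S^\top S$ has unit diagonal, and its entries above the diagonal are uncorrelated, with mean zero and variance $1/m$. This gives the standard bound $\mathbb E L'(S)\le2k\|A\|_F^2/m$. Hence, with probability $0.99$, minimizing $L'$ gives additive error $\epsilon\|A\|_F^2$ with $O(k/\epsilon)$ rows.

The same computation at rank one shows that an untrained sketch has expected error at most $(\delta+2/m)\|A\|_F^2$ on the matrices of Theorems 2.1 and 2.3.

**Proof overview.** Take $s=1$. The loss asks that each row of $U_k$ be approximated by a multiple of one row of $SU_k$. If a row of $A$ appears twice, the loss sees only the average of its two approximations, which ranges over a plane. Duplicated rows therefore reward the sketch twice as much, however small their singular values are.

We build negligible *decoy* directions from redundant rows, and the top direction from independent rows. The main difficulty is that sketch rows can mix the two, and SCW can exploit even a faint trace of the top direction. We show that near the optimum every such trace, at any scale, increases the loss.

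**Limitations.** The results concern accurate minimization and long-time gradient flow on one training matrix. They do not address stopping after a few steps. We leave open the case $s=k-1$, and coherent matrices when $s\ge k$.

## A Proof of Theorem 2.1

### A.1 Preliminaries

We use the following description of SCW.

**Lemma A.1** (Lemma 44 in [11])**.** *Among all matrices of rank at most $k$ whose rows lie in the row-space of $SA$, the matrix $\mathrm{SCW}(S,A)$ is closest to $A$ in Frobenius norm.*

Let $X=SU_k$ and $W=S^\top X$. Denote the rows of $U_k$, $X$ and $W$ by $p_i$, $x_j$ and $w_i$, viewed as vectors in $\mathbb R^k$. Then

$$L(S)=\|UU^\top W-U_k\|_F^2,\qquad \|X^\top X-I\|_F^2\le L(S)\le\|W-U_k\|_F^2. \tag{1}$$

For $J\subset[m]$, let $X_J$ be the corresponding rows of $X$, and let $Q_J$ be the orthogonal projection on their span. If column $i$ of $S$ is supported on $J$, then $w_i$ lies in that span.

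Call $A$ *$\delta$-spiked* if it has full column rank, $\sigma_1=1$, $\sigma_2=\dots=\sigma_k=2\tau$, and all other singular values equal $\tau=\sqrt{\delta/(8n)}$. Then $\|A\|_F^2\le1+\delta/2$ and $\|A-A_1\|_F^2\le\delta\|A\|_F^2$. Let $u_1,v_1$ be its top singular vectors.

**Claim A.2.** *Let $A$ be $\delta$-spiked and $\beta>0$. Suppose $\|U^\top S^\top c\|^2\ge\beta\|c\|^2$ for all $c\in\mathbb R^m$, and $\|Su_1\|^2\le\delta\beta\tau^2/2$. Then $\mathrm{err}(S)\ge(1-\delta)\|A\|_F^2$.*

*Proof.* A vector $y=A^\top S^\top c$ satisfies $\|y\|^2\ge\beta\tau^2\|c\|^2$, so $\langle y,v_1\rangle^2=\langle c,Su_1\rangle^2\le\frac\delta2\|y\|^2$. Let $P$ project on the row-space of $SA$. Then
$$\mathrm{err}(S)\ge\|A(I-P)\|_F^2\ge1-\|Pv_1\|^2\ge1-\delta/2\ge(1-\delta)\|A\|_F^2.\qquad\square$$

Constructing a sketch of low loss is circular: the best values of $S$ depend on $X$, which must in turn equal $SU_k$. We resolve this by maximizing a product of determinants, a device familiar from matrix scaling and Brascamp–Lieb theory (e.g., [1]). Below, $M^+$ denotes the pseudoinverse.

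**Lemma A.3.** *Let $\{M_T(X)\}_T$ be finitely many linear maps between Euclidean spaces, each depending linearly on a point $X$ of a Euclidean space $\mathcal X$. Suppose they are all injective at some common point. Then for every $a>0$ there is $X^\circ\in\mathcal X$ at which they are all injective, and*
$$a\sum_T\mathrm{tr}\big(M_T(Z)M_T(X^\circ)^+\big)=\langle X^\circ,Z\rangle\quad\text{for all }Z\in\mathcal X .$$

*Proof.* The function $e^{-\|X\|^2}\prod_T\det(M_T(X)^\top M_T(X))^a$ is continuous, is positive somewhere, and vanishes at infinity. Let $X^\circ$ maximize it. The identity says that its logarithmic derivative at $X^\circ$ in direction $Z$ is zero. $\square$

### A.2 The Hard Instance

#### A.2.1 Parameters

Let $b=\binom ms$, so that $b\ge m$. For an integer $\ell\ge1$, set

$$q=s\ell+1,\qquad \kappa=\frac1{qb(4k^2q)^s},\qquad \xi=\frac{\kappa}{40b},\qquad \eta=\frac{\kappa\xi^3}{12kq}.$$

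We choose $\ell$, depending only on $k$, so that

$$s(s/m)^\ell\le\eta\quad\text{for all }m\ge k. \tag{2}$$

This is possible for the following reason. We have $1/\eta\le(qm)^{O_k(1)}$, with an exponent independent of $\ell$. Also $s/m\le m^{-c}$ for $c=1-\log s/\log(s+1)>0$. So the left side of (2) is at most $s\,2^{-c\ell/2}m^{-c\ell/2}$, which is small enough for large $\ell$.

Finally, put
$$\rho=\frac{qs}{q-1}\le 2s,\qquad \alpha=\frac1{(q-1)b^q},$$
and let $N$ be any integer with $N\ge100kqb^{2q}/\eta^2$.

#### A.2.2 Signal Rows and Decoy Groups

Let $\mathcal H$ be the space of $q\times k$ matrices with zero column sums, with the Frobenius inner product. Write $\mathcal H=\mathcal F\oplus\mathcal E$, where matrices in $\mathcal F$ are supported on the first column and matrices in $\mathcal E$ vanish on it. Denote the components of $Y\in\mathcal H$ by $Y_{\mathcal F}$ and $Y_{\mathcal E}$.

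Fix an orthonormal basis $h_1,\dots,h_{q-1}$ of the zero-sum vectors in $\mathbb R^q$. The matrices $h_ie_l^\top$ with $2\le l\le k$ form an orthonormal basis of $\mathcal E$. We call them *shapes*.

The matrix $U_k$ has two kinds of rows.

- There are $N$ *signal rows*, each equal to $e_1/\sqrt N$.
- For each shape there are $N$ *decoy groups* of $q$ rows. On such a group $g$, the submatrix $P_g$ of $U_k$ is the shape divided by $\sqrt{(q-1)N}$.

The columns of $U_k$ are orthonormal, and its rows have squared norm at most $1/N$. Complete $U_k$ to an orthonormal basis $U$ of the space of vectors that sum to zero on every group. Let $A=U\Sigma$, with $\Sigma$ chosen to make $A$ $\delta$-spiked. It has $n\le kq^2N$ rows.

#### A.2.3 Types

The projection $UU^\top$ fixes the signal coordinates, and acts on each group as the centering matrix $C=I-\frac1q\mathbf 1\mathbf 1^\top$. Let $W_g$ be the restriction of $W$ to group $g$, and put $Y_g=CW_g$. By eq. (1),

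$$L(S)=\sum_{\text{signal }i}\|p_i-w_i\|^2+\sum_g\|P_g-Y_g\|^2. \tag{3}$$

The *type* of a group is the tuple $T=(J_1,\dots,J_q)$ of supports of its $q$ columns in $S$. Let $z_g\in\mathbb R^{qs}$ list the trainable entries of those columns.

Define $M_T(X):\mathbb R^{qs}\to\mathcal H$ as follows. Given $z$, form the matrix whose $a$th row is $\sum_{j\in J_a}z_{a,j}x_j$, and multiply it by $C$. Then $Y_g=M_T(X)z_g$. The map $M_T(X)$ is linear in $X$, and $\|M_T(X)\|_2\le\|X\|_2$. Let $R_T$ be the orthogonal projection on its range.

Call the pattern *balanced* if both of the following hold:

- Each support occurs on $(1\pm\eta)N/b$ signal rows.
- Each pair of a shape and a type occurs on $(1\pm\eta)N/b^q$ groups.

There are at most $kqb^q$ such conditions. By Chebyshev's inequality, each fails with probability at most $b^q/(N\eta^2)$. So the pattern is balanced with probability at least $0.99$, and we fix a balanced pattern from now on. For every type $T$ and every $Y\in\mathcal H$ we then have

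$$\sum_{g\text{ of type }T}\langle P_g,Y\rangle^2=(1\pm\eta)\,\alpha\,\|Y_{\mathcal E}\|^2. \tag{4}$$

All further expectations and probabilities are over a uniformly random support $J$ or type $T$. Note that $\alpha\sum_T(\cdot)=\frac1{q-1}\mathbb E_T(\cdot)$.

### A.3 A Sketch That Ignores the Signal

**Lemma A.4.** $L^*\le k-\rho+4s\eta$.

*Proof.* Let $\mathcal X$ be the space of $m\times k$ matrices with zero first column. Since $k-1\ge s+1$, there is $X^*\in\mathcal X$ in which every $s+1$ rows are linearly independent. Call $T$ *regular* if $M_T(X^*)$ is injective. This holds whenever the row-spaces of $X^*_{J_1},\dots,X^*_{J_q}$ intersect trivially, because $C$ annihilates only matrices with equal rows.

We first show that most types are regular. Fix $y\ne0$ and draw the elements of $J$ one by one. Suppose $y$ is outside the span of the first $i<s$ drawn rows. Together with $y$ they span a space of dimension $i+1$, which contains at most one further row of $X^*$. Hence $y$ remains outside the row-space of $X_J^*$ with probability at least
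$$\prod_{i=0}^{s-1}\Big(1-\frac1{m-i}\Big)=1-\frac sm .$$

Now start from the $s$-dimensional row-space of $X^*_{J_1}$, and intersect it with the others in $s$ batches of $\ell$. A batch fails to shrink a nonzero intersection with probability at most $(s/m)^\ell$. By eq. (2), at least a $1-\eta$ fraction of types is regular.

Let $N^\circ=\lceil(1-\eta)N/b^q\rceil$ and $a=N^\circ/((q-1)N)$, so that $a\ge(1-\eta)\alpha$. Apply Lemma A.3 to the regular types to get $X^\circ\in\mathcal X$. For each shape and each regular type, select exactly $N^\circ$ groups, and on them set $z_g=M_T(X^\circ)^+P_g$. Set all other entries of $S$ to zero.

For $Z\in\mathcal X$, the range of $M_T(Z)$ lies in $\mathcal E$. Therefore
$$\langle SU_k,Z\rangle=\sum_g\langle P_g,M_T(Z)z_g\rangle=a\sum_{T\text{ regular}}\mathrm{tr}\big(M_T(Z)M_T(X^\circ)^+\big)=\langle X^\circ,Z\rangle .$$
Since $SU_k\in\mathcal X$, we conclude that $SU_k=X^\circ$.

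So $Y_g=R_TP_g$ on the selected groups, where $R_T$ has rank $qs$ and range inside $\mathcal E$. By eq. (3),
$$k-L(S)=\sum_{g\text{ selected}}\|R_TP_g\|^2=a\,qs\cdot\#\{\text{regular types}\}\ge(1-\eta)^2\rho\ge\rho-4s\eta.\qquad\square$$

### A.4 Losing the Top Direction

In this subsection $S$ is any $\eta$-minimizer. By Lemma A.4,

$$L(S)\le k-\rho+5k\eta. \tag{5}$$

We begin by showing that no direction is close to all the spans of $s$ rows of $X$.

**Claim A.5.** *We have $\|X\|_2^2\le k$, and $\mathbb E\|Q_Jy\|^2\le(1-q\kappa)\|y\|^2$ for every $y\in\mathbb R^k$.*

*Proof.* By eqs. (1) and (5), $\|X^\top X-I\|_F^2\le k$. So $\|X\|_2^2\le1+\sqrt k\le k$. Eq. (1) also gives $L(S)\ge(k-s)(1-2\sigma_{s+1}(X)^2)$. Hence
$$2k\,\sigma_{s+1}(X)^2\ge\rho-s-5k\eta\ge\frac1{2q}.$$

Let $y$ be a unit vector and $X'=X(I-yy^\top)$. Then $\sigma_s(X')\ge\sigma_{s+1}(X)$. By the Cauchy–Binet formula and the matrix determinant lemma,
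$$(4kq)^{-s}\le\sum_J\det(X'_JX_J'^\top)=\sum_J\det(X_JX_J^\top)\big(1-\|Q_Jy\|^2\big)\le k^sb\;\mathbb E\big(1-\|Q_Jy\|^2\big).$$
The claim follows from the definition of $\kappa$. $\square$

Define
$$f_J=Q_Je_1,\qquad\theta=\mathbb E\|f_J\|^2,\qquad\phi_T=\sum_{i=1}^{q-1}\|R_T(h_ie_1^\top)\|^2 .$$
Note that $\|f_J\|^2\le b\theta$ for every $J$. The quantity $\theta$ limits what can be gained on the signal rows. Since the pattern is balanced,

$$\sum_{\text{signal }i}\|p_i-w_i\|^2\ge1-(1+\eta)\theta. \tag{6}$$

The quantity $\phi_T$ measures how far the range of $R_T$ tilts away from $\mathcal E$, where the decoys lie. The next lemma shows that the normalized tilt exceeds $\theta$ by a fixed factor, however small $\theta$ is.

**Lemma A.6** (tilt exceeds gain)**.** *There are numbers $\psi_T\in[0,2b\theta]$ with $\phi_T\ge(q-1)\psi_T$ and $\mathbb E\psi_T\ge(1+\kappa)\theta$.*

*Proof.* Let $\bar f=\mathbb Ef_J$. By Cauchy–Schwarz and Claim A.5,
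$$\|\bar f\|^2=\mathbb E\langle Q_J\bar f,f_J\rangle\le\sqrt{(1-q\kappa)\theta}\,\|\bar f\|.$$
Thus $\theta-\|\bar f\|^2\ge q\kappa\theta$.

Fix $h\in\{h_1,\dots,h_{q-1}\}$, and let $Z$ have rows $h(a)f_{J_a}$ for $a=1,\dots,q$. Since $CZ$ is in the range of $R_T$,
$$\|R_T(he_1^\top)\|^2\ge2\langle he_1^\top,CZ\rangle-\|CZ\|^2=\sum_ah(a)^2\|f_{J_a}\|^2+\frac1q\Big\|\sum_ah(a)f_{J_a}\Big\|^2 .$$
Each of the last two terms lies in $[0,b\theta]$. The $J_a$ are independent, and $h$ is a zero-sum unit vector. So the right side has expectation
$$\theta+\frac{\theta-\|\bar f\|^2}{q}\ge(1+\kappa)\theta.$$
Let $\psi_T$ be the average of the right side over the $q-1$ choices of $h$. $\square$

Next we show that a near-minimizer makes full use of most of these ranges. Define
$$d_T=qs-\mathrm{rank}(R_T),\qquad\Delta_T=\frac1\alpha\sum_{g\text{ of type }T}\|Y_g-R_TP_g\|^2 .$$
Call $T$ *good* if $d_T+\phi_T+\Delta_T\le\xi^2$.

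**Lemma A.7.** *At most a $\xi$ fraction of types is not good. If $T$ is good, then $M_T(X)$ is injective, and*
$$\sum_{g\text{ of type }T}\langle Y_g,Y\rangle^2\ge(1-4\xi)\,\alpha\,\|R_TY\|^2\quad\text{for all }Y\in\mathcal H. \tag{7}$$

*Proof.* Since $Y_g$ lies in the range of $R_T$,
$$\|P_g-Y_g\|^2=\|P_g\|^2-\|R_TP_g\|^2+\|Y_g-R_TP_g\|^2 .$$
Summing eq. (4) over an orthonormal basis of that range gives
$$\sum_{g\text{ of type }T}\|R_TP_g\|^2\le(1+\eta)\,\alpha\,(qs-d_T-\phi_T).$$
Here $qs-d_T-\phi_T\le\dim\mathcal E=(q-1)(k-1)$, and also $\theta\le1$. Combining these facts with eqs. (3), (5) and (6),
$$\rho-5k\eta\le k-L(S)\le\theta+\rho-\frac{\mathbb E[d_T+\phi_T+\Delta_T]}{q-1}+k\eta .$$
By Lemma A.6, $(q-1)\theta\le(1-\kappa/2)\,\mathbb E\phi_T$. Hence
$$\mathbb E[d_T+\phi_T+\Delta_T]\le12kq\eta/\kappa=\xi^3,$$
and Markov's inequality gives the first assertion.

Let $T$ be good. Since $d_T$ is an integer smaller than $1$, the map $M_T(X)$ is injective. It suffices to prove eq. (7) for $Y$ in the range of $R_T$. For such $Y$ we have $\|Y_{\mathcal F}\|^2\le\phi_T\|Y\|^2$ and $\langle R_TP_g,Y\rangle=\langle P_g,Y\rangle$. By eq. (4) and the triangle inequality,
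$$\Big(\sum_{g\text{ of type }T}\langle Y_g,Y\rangle^2\Big)^{1/2}\ge\sqrt\alpha\Big(\sqrt{(1-\eta)(1-\xi^2)}-\xi\Big)\|Y\|\ge\sqrt\alpha\,(1-2\xi)\|Y\|.\qquad\square$$

We can now compare $S$ with the sketch that drops the signal rows.

**Lemma A.8** (the signal is erased)**.** $\|Su_1\|^2\le\frac{2k^2b}{\kappa}\,\big(L(S)-L^*\big)$.

*Proof.* Let $S'$ be $S$ with the signal columns set to zero. Then $S'U_k$ is $X$ with its first column set to zero. So passing to $S'$ replaces each $Y_g$ by $(Y_g)_{\mathcal E}$, and makes the signal term of eq. (3) equal to $1$. By eq. (6),
$$L(S)-L^*\ge L(S)-L(S')\ge\sum_g\|(Y_g)_{\mathcal F}\|^2-(1+\eta)\theta .$$

Apply eq. (7) with $Y=h_ie_1^\top$, and sum over $i$ and over the good types. With Lemmas A.6 and A.7, this gives
$$\sum_g\|(Y_g)_{\mathcal F}\|^2\ge(1-4\xi)\,\mathbb E[\psi_T\mathbf 1_{T\text{ good}}]\ge(1-4\xi)(1+\kappa-2b\xi)\,\theta\ge\big(1+\tfrac34\kappa\big)\theta .$$
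As $\eta\le\kappa/4$, we obtain $L(S)-L^*\ge\kappa\theta/2$.

Finally, $\langle x_j,e_1\rangle=\langle x_j,f_J\rangle$ for any $J$ containing $j$. Therefore
$$\|Su_1\|^2=\sum_j\langle x_j,e_1\rangle^2\le\|X\|_F^2\,b\theta\le k^2b\theta.\qquad\square$$

It remains to check that SCW cannot amplify what is left of the signal by cancelling the decoys.

**Claim A.9.** *For every $c\in\mathbb R^m$, $\|U^\top S^\top c\|^2\ge\frac{\alpha}{4km}\|c\|^2$.*

*Proof.* Pick $j$ with $c_j^2\ge\|c\|^2/m$. Since $\Pr[j\in J_1]=s/m>\xi$, some good type $T$ has $j\in J_1$. Let
$$\zeta=\tfrac1{\sqrt2}\big(c|_{J_1},-c|_{J_2},0,\dots,0\big)\in\mathbb R^{qs}.$$
As $M_T(X)$ is injective, $\zeta=M_T(X)^\top Y$ for some $Y$ in its range. By Claim A.5, $\|Y\|^2\ge\|\zeta\|^2/k\ge\|c\|^2/(2km)$.

For a group $g$ of type $T$, let $y_g\in\mathbb R^n$ equal $1/\sqrt2$ on its first row, $-1/\sqrt2$ on its second row, and zero elsewhere. The $y_g$ are orthonormal and lie in the column space of $U$. Moreover, $\langle S^\top c,y_g\rangle=\langle z_g,\zeta\rangle=\langle Y_g,Y\rangle$. By eq. (7),
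$$\|U^\top S^\top c\|^2\ge\sum_{g\text{ of type }T}\langle Y_g,Y\rangle^2\ge\frac\alpha2\|Y\|^2\ge\frac{\alpha}{4km}\|c\|^2.\qquad\square$$

### A.5 Putting Everything Together

Let $\beta=\alpha/(4km)$ and
$$\gamma=\min\Big\{\eta,\ \frac{\delta^2\kappa\beta}{32k^2bn}\Big\}.$$
By Lemma A.8, every $\gamma$-minimizer has $\|Su_1\|^2\le\delta^2\beta/(16n)=\delta\beta\tau^2/2$. Claims A.9 and A.2 then give $\mathrm{err}(S)\ge(1-\delta)\|A\|_F^2$.

Since $q$ is bounded in terms of $k$, we may take $N=m^{O_k(1)}$. Then $n\le m^{c_k}$ and $\gamma\ge\delta^2m^{-c_k}$ for a suitable $c_k$. $\square$

## B Proof of Theorem 2.2

**Part (a).** We use the comparison matrix from the proof of Theorem 2.2 in [5], and optimize the estimate. Write $L=L(S)$ and $U_k^\top S^\top SU=[G\;K]$, where $G$ is $k\times k$. Let $a=\|G-I\|_F<1$. Then $\|G^{-1}\|_2\le1/(1-a)$ and $\|K\|_F^2=L-a^2$.

Apply Lemma A.1 with the matrix $U_kG^{-1}U_k^\top S^\top SA$. By the Pythagorean theorem,
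$$\mathrm{err}(S)-\|A-A_k\|_F^2\le\|G^{-1}K\|_F^2\,\sigma_{k+1}^2\le\frac{L-a^2}{(1-a)^2}\,\sigma_{k+1}^2\le\frac L{1-L}\,\sigma_{k+1}^2 .$$
The last inequality rearranges to $(L-a)^2\ge0$.

**Part (b).** By part (a), it suffices to show that $L^*\le\epsilon/4$. Shrink each support to a uniformly random subset $J_i$ of size $k$. Let $b=\binom mk$ and $\mu=\max_i\|p_i\|^2$, and put
$$G_J=b\sum_{i:J_i=J}p_ip_i^\top .$$
Over the random pattern, $\mathbb EG_J=I$ and $\sum_J\mathbb E\|G_J-I\|_F^2\le b^2k\mu$. So with probability at least $0.99$, every $J$ satisfies $\|G_J-I\|_2^2\le100b^2k\mu\le\epsilon/(16k)$.

Apply Lemma A.3 with $\mathcal X=\mathbb R^{m\times k}$, $M_J(X)=X_J^\top$ and $a=1/b$. Give column $i$ of $S$ the values $M_{J_i}(X^\circ)^{-1}G_{J_i}^{-1}p_i$ on $J_i$. For every $Z$,
$$\langle SU_k,Z\rangle=\frac1b\sum_J\mathrm{tr}\big(M_J(Z)M_J(X^\circ)^{-1}\big)=\langle X^\circ,Z\rangle .$$
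Hence $SU_k=X^\circ$ and $w_i=G_{J_i}^{-1}p_i$. By eq. (1),
$$L(S)\le k\max_J\|G_J^{-1}-I\|_2^2\le4k\cdot\frac{\epsilon}{16k}=\frac\epsilon4.\qquad\square$$

## C Proof of Theorem 2.3

Let $M=\lceil m/2\rceil$ and $N=3km$. Let $U_k$ have $N$ signal rows equal to $e_1/\sqrt N$. For each $l=2,\dots,k$, let it also have $M$ decoy rows equal to $e_l/\sqrt M$. Complete it to a square orthogonal matrix $U$, and let $A=U\Sigma$ be $\delta$-spiked. Its order is at most $4km$.

The pattern partitions the rows into $m$ blocks. We need two properties of each block.

1. *It has fewer than $3N/(2m)$ signal rows.* By a Chernoff bound, this fails with probability at most $e^{-k/4}$.
2. *For some $l\ge2$, it has exactly one row in direction $e_l$.* For each $l$ independently, this has probability $\frac Mm(1-\frac1m)^{M-1}\ge\frac14$. So the property fails with probability at most $e^{-(k-1)/4}$.

By the assumption on $k$, both properties hold for all blocks with probability at least $0.99$.

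Let $B_j$ be the $j$th block of $U_k$, and let $z_j$ list the trainable entries in row $j$ of $S$. Since $U$ is square, eq. (1) becomes
$$L(S)=k-\sum_j\big(2-\|z_j\|^2\big)\|B_j^\top z_j\|^2 .$$
The blocks therefore evolve independently. Fix one, drop its index, and put $H=BB^\top$ and $\omega=z^\top Hz\ge0$. The flow satisfies
$$\dot z=2(2-\|z\|^2)Hz-2\omega z,\qquad\frac d{dt}\|z\|^2=8\omega\,(1-\|z\|^2).$$
In particular, $\|z(t)\|$ stays between $\|z(0)\|$ and $1$.

Let $y$ be the restriction of $u_1$ to the block, and let $a=\langle z,y\rangle$ be the corresponding entry of $Su_1$. We have $Hy=\lambda y$, where $\lambda=\|y\|^2<3/(2m)\le1/M$ by property 1. The row $i$ from property 2 satisfies $He_i=e_i/M$. So $a_*=z(i)$ obeys a homogeneous linear equation and never vanishes, and
$$\frac d{dt}\,\frac a{a_*}=-2\big(2-\|z\|^2\big)\Big(\frac1M-\lambda\Big)\frac a{a_*}.$$

There are two cases.

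- If $\int_0^\infty\omega\,dt=\infty$, then $\|z\|\to1$, so $a/a_*\to0$. Since $a_*$ is bounded, $a\to0$.
- Otherwise $\omega$ is integrable and has bounded derivative, so $\omega\to0$. Since $a^2\le\omega$, again $a\to0$.

Thus $S(t)u_1\to0$. The rows of $S(t)$ have disjoint supports and norms bounded away from zero, so Claim A.2 applies for all large $t$. $\square$

## D Proof of Theorem 2.4

**Part (a).** The unit sphere of $\mathbb R^k$ has a $\sqrt{\epsilon/(4k)}$-net of size at most $(Ck/\epsilon)^{(k-1)/2}$. Partition the rows $p_i$ into blocks $B_j$ according to the net point nearest to their direction. Let row $j$ of $S$ hold the top left-singular vector of $B_j$. By eq. (1),
$$L(S)\le\sum_j\big(\|B_j\|_F^2-\|B_j\|_2^2\big)\le\frac\epsilon{4k}\sum_i\|p_i\|^2=\frac\epsilon4 .$$
Theorem 2.2(a) completes the proof.

**Part (b).** Put $t=k-1$, $r=m-1$, $\nu=\sqrt{32\epsilon/t}$ and $\beta=\sqrt{\epsilon/r}$. Take $c=1/2048$. We measure the distance between two lines by the sine of their angle, which is a metric.

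*The instance.* A uniformly random line in $\mathbb R^t$ is within distance $x$ of a fixed line with probability at most $x^{t-1}$. Indeed, the squared distance has distribution $\mathrm{Beta}(\frac{t-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{t-1}2,1)$.

The bound on $m$ gives $tr(2\sqrt2\nu)^{t-1}<1$. So by a union bound, we can choose orthonormal bases of $e_1^\perp$ one after another until we have $r$ vectors whose lines are pairwise at least $2\sqrt2\nu$ apart. We discard any surplus from the last basis.

The sum $F$ of their outer products has eigenvalues in $\{\lfloor r/t\rfloor,\lceil r/t\rceil\}$ on $e_1^\perp$. Apply $F^{-1/2}$, whose condition number is at most $\sqrt2$. This gives vectors $c_1,\dots,c_r$ whose lines are pairwise at least $2\nu$ apart, with
$$\sum_ac_ac_a^\top=I-e_1e_1^\top,\qquad\|c_a\|^2\ge\frac t{2r}.$$

Let $U_k$ consist of $m$ clusters. For each $a$ there is a *pair* of rows $(c_a\pm\beta e_1)/\sqrt2$, with center $c_a$. There is also a single row $\sqrt{1-\epsilon}\,e_1$, with center $e_1$. The columns are orthonormal. We will take $A$ square, so that $L(S)=\sum_i\|p_i-w_i\|^2$.

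*The minimizers.* Give each cluster its own sketch row, with entries $1/\sqrt2$ on a pair and $1$ on the single row. Each pair then costs $\beta^2$ and the single row costs nothing, so the loss is $\epsilon$.

Now consider any allowed $S$. Assign each row $i$ to a sketch row $j$ such that column $i$ of $S$ is supported in $\{j\}$. For each $j$, fix a line containing $x_j$. Then $w_i$ lies on the line assigned to $i$.

Call a cluster *stray* if one of its rows is assigned a line at distance at least $\nu$ from the line through its center. Since $\nu\|c_a\|\ge4\beta$ and $(1-\epsilon)\nu^2\ge16\beta^2$, a stray cluster costs at least $4\beta^2$.

Call a non-stray pair *split* if it uses two sketch rows. Distinct non-stray clusters use disjoint sets of sketch rows. As there are $m$ clusters and $m$ sketch rows, there are at most as many split pairs as stray clusters.

A pair that uses one sketch row costs at least $\beta^2$, the second eigenvalue of $c_ac_a^\top+\beta^2e_1e_1^\top$. Equality holds only if both of its vectors $w_i$ equal $c_a/\sqrt2$. Altogether,
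$$L(S)\ge\epsilon+3\beta^2\,\#\text{stray}-\beta^2\,\#\text{split}\ge\epsilon+2\beta^2\,\#\text{stray}.$$
So $L^*=\epsilon$, and in every minimizer the two columns of each pair are equal.

*The error.* Let $f\in\mathbb R^n$ have entries $\pm1/\sqrt{2r}$ on the pairs, with the signs above, and zero on the single row. Let $f_0$ be the indicator vector of the single row. Every minimizer satisfies $Sf=0$.

The first column of $U_k$ is $u_1=\sqrt\epsilon f+\sqrt{1-\epsilon}f_0$. Put $u_{k+1}=\sqrt{1-\epsilon}f-\sqrt\epsilon f_0$, which is orthogonal to $U_k$, and complete to an orthogonal matrix $U$. Let $A=U\Sigma$ with $\sigma_1=\dots=\sigma_k=K>1$, $\sigma_{k+1}=1$, and all other singular values $1/K$.

The vector $y=A^{-1}f$ satisfies $SAy=0$, so the output of SCW annihilates it. Since $f=\sqrt\epsilon\,u_1+\sqrt{1-\epsilon}\,u_{k+1}$,
$$\mathrm{err}(S)\ge\frac{\|Ay\|^2}{\|y\|^2}=\frac1{1-\epsilon+\epsilon/K^2},\qquad\text{while}\qquad\|A-A_k\|_F^2\le1+\frac n{K^2}.$$
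Taking $K$ large finishes the proof. $\square$
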